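# Matching Bounds on the Worst-Case Price of Information in Lipschitz Deep Teams

Claude

*Autonomous unpublished manuscript*

**Abstract.** The price of information of a deep team is the cost of hiding the empirical distributions (deep states) of some sub-populations. We study it for fair strategies, finite state spaces, independent noises, bounded costs and Lipschitz data. Arabneydi and Aghdam bounded it when the hidden agents do not drive the observed ones. For discounted costs they also required $\beta H<1$, where $\beta$ is the discount factor and $H$ is the Lipschitz gain of the dynamics. We remove both assumptions. We also reduce the contribution of stage $t$ by a factor of order $\sqrt{\min\{t,1/\kappa\}}$, where $\kappa=\min\{1,\max\{\lambda,|1-H|\}\}$ and $\lambda$ is the coupling strength. For $\lambda=0$ and $H=1$, the bound over $T$ stages with $n$ hidden agents falls from order $T^2/\sqrt n$ to $T^{3/2}/\sqrt n$.

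We then prove a matching lower bound for a leader and one hidden sub-population. It requires an even number of at least 258 states, a cost Lipschitz constant of at least one, and $\lambda\ge2(H-1)$. In this range, the worst-case price is determined up to an absolute constant, jointly in the population size, number of states, horizon, discount factor and Lipschitz constants.

## I. Introduction

Large cooperative systems often consist of a few groups of interchangeable agents. If the empirical distribution of every group is broadcast at every stage, an optimal fair strategy is given by a dynamic program [1], [2]. Collecting these distributions is expensive, so it matters how much is lost when some of them are replaced by predictions.

Arabneydi and Aghdam [1, Theorems 4 and 8], extending [3], bounded this loss by a multiple of
$$\frac1{\sqrt n}\sum_{t}\beta^{t-1}\,(1+H+\dots+H^{t-1}),\tag{1}$$
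where $n$ is the size of the smallest hidden sub-population. They assume that the hidden sub-populations do not affect the dynamics of the observed ones. On an infinite horizon they also assume $\beta H<1$. They give no lower bound.

Later work treats related approximation problems. For centralized discounted control on general state spaces, Bayraktar, Bäuerle and Kara [4] work under a condition of the type $\beta H<1$. Motte and Pham [5] dispense with it at the cost of a smaller exponent of $n$. Cui et al. [6] let minor agents drive a major agent, and obtain the rate $1/\sqrt n$ at each fixed time for Lipschitz policies that observe the empirical distribution. Bayraktar and Kara [7] obtain that rate for a common hidden state, with constants that may grow exponentially in the horizon. For mean-field games, Yardim, Goldman and He [8] derive lower bounds on exploitability from unstable population dynamics. To our knowledge, the joint dependence of the price of information on population, horizon and coupling has not been determined.

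Bound (1) adds a sampling error of order $1/\sqrt n$ at every stage. We measure the error in relative entropy instead. Each stage then adds only order $1/n$, whatever feedback is used, and the square root is taken once at the end. To handle coupling, we compare the team with an auxiliary process that is pulled slowly toward the true deep state. The lower bound comes from a leader who sees the sampling errors and gives them all the same sign.

These ideas have antecedents. Relative entropy is a standard tool in propagation of chaos [9]. The same square-root effect governs the maximal variation of martingales [10], [11]. Comparison flows that are recoupled to a particle system appear, in continuous time, in [12]. Control of a random population by a common action is studied in [13], and amplification of noise by unstable dynamics is the mechanism of [8].

Section II states the model and two problems. Sections III and IV prove the upper and lower bounds. Section V derives the discounted rates, and Section VI concludes. The lemmas are proved in the appendices.

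## II. Problem Formulation

We write $\mathcal P(\mathcal X)$ for the probability row vectors on a finite set $\mathcal X$, and $\mathcal E_n(\mathcal X)$ for the empirical distributions of $n$ points. Put $|v|_{\rm TV}=\frac12\sum_x|v(x)|$, and let $\operatorname{clip}$ be the projection of $\mathbb R$ onto $[-1,1]$. By convention, $1/0=\infty$ and $0^0=1$.

We use four standard properties of the relative entropy $\mathrm{KL}$, taken with natural logarithms [14]. It is convex. It does not increase when both arguments are multiplied by the same stochastic matrix. It is at most the $\chi^2$ divergence. It satisfies Pinsker's inequality $2|a-b|_{\rm TV}^2\le\mathrm{KL}(a\|b)$.

### A. Model

Sub-population $k$ in a finite set $\mathcal K$ has $n_k$ agents, a finite state space $\mathcal X^k$ and a finite action space $\mathcal U^k$. Its deep state $d^k_t\in\mathcal E_{n_k}(\mathcal X^k)$ is the empirical distribution of its states, and $d_t=(d_t^k)_k$.

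Under a fair strategy, all agents of sub-population $k$ apply the same *local law* $\gamma^k_t:\mathcal X^k\to\mathcal U^k$. Let $\mathcal G$ be the finite set of tuples $\gamma=(\gamma^k)_k$. In [1], the transitions and the cost depend on the empirical state-action distributions, which are determined by $(d_t,\gamma_t)$. We therefore describe the team by stochastic matrices $P^k_t(z,\gamma)$ on $\mathcal X^k$ and costs $\ell_t(z,\gamma)$, scaled to lie in $[0,1]$.

Let $\mathcal F_t$ be generated by all states and local laws up to time $t$. The sub-populations in $\mathcal S\subseteq\mathcal K$ are *observed*, and those in $\mathcal S^c$ are *hidden*. Accordingly, we write $z=(z^o,z^h)$.

**Assumption 1.** Given $\mathcal F_t$, the agents move independently, those of sub-population $k$ according to $P^k_t(d_t,\gamma_t)$. For $k\in\mathcal S^c$, the initial states are i.i.d. with a known law $m^k_1$.

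### B. Admissible strategies

Under *deep-state sharing* (DSS), $\gamma_t$ is a function of $d_{1:t}$. Under *partial deep-state sharing* (PDSS), it is a function of $d^o_{1:t}$. Let $T\le\infty$ and $\beta\in(0,1]$, with $\beta<1$ if $T=\infty$. Define
$$J(\mathbf g)=\mathbb E^{\mathbf g}\sum_{t=1}^T\beta^{t-1}\ell_t(d_t,\gamma_t),\qquad \mathrm{PoI}(\mathbf g)=J(\mathbf g)-\inf_{\mathbf g'\ \rm DSS}J(\mathbf g').$$

### C. Mixed model and regularity

As in [1], a *mixed state* is an element of
$$\mathcal Z=\prod_{k\in\mathcal S}\mathcal E_{n_k}(\mathcal X^k)\times\prod_{k\in\mathcal S^c}\mathcal P(\mathcal X^k).$$
Let $\Lambda_t(z,\gamma)$ be the law of the next observed deep state when the observed agents start from $z^o$ and move independently according to $P^k_t(z,\gamma)$. The hidden part of the mixed state moves to
$$f_t(z,\gamma)=\big(z^kP^k_t(z,\gamma)\big)_{k\in\mathcal S^c}.$$

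**Remark 1.** We use the exact law $\Lambda_t$ in place of [1, Theorem 1], which expresses the next deep state through the empirical distribution of the noises. That representation can fail. Take two agents in states 0 and 1 with dynamics $x\oplus w$, and suppose one noise is 0 and the other is 1. The next deep state depends on which agent receives which noise. No proof below relies on a result of [1].

Put $\|z-z'\|=\|z^o-z'^o\|+\|z^h-z'^h\|$. By default, each of the two norms is the sum of the total variation norms of its components. In Section III, any smaller norms may be used, such as the maximum norm of [1]. Let $W$ be the 1-Wasserstein distance between laws of the observed part, and let
$$\delta^k_t(z,z',\gamma)=\max_x\big|P^k_t(z,\gamma)(x,\cdot)-P^k_t(z',\gamma)(x,\cdot)\big|_{\rm TV}.$$

**Assumption 2.** There are constants $L>0$ and $\lambda,H\ge0$ such that, for all $t$, $\gamma\in\mathcal G$ and $z,z'\in\mathcal Z$,
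$$|\ell_t(z,\gamma)-\ell_t(z',\gamma)|\le L\|z-z'\|,\tag{2}$$
$$\sum_{k\in\mathcal K}\delta_t^k(z,z',\gamma)\le\lambda\|z-z'\|,\tag{3}$$
$$W\big(\Lambda_t(z,\gamma),\Lambda_t(z',\gamma)\big)+\|f_t(z,\gamma)-f_t(z',\gamma)\|\le H\|z-z'\|.\tag{4}$$

Conditions (2) and (3) follow from [1, Assumption 5]. The next lemma shows that (4) is no further restriction.

**Lemma 1.** *We have*
$$W\big(\Lambda_t(z,\gamma),\Lambda_t(z',\gamma)\big)\le\sum_{k\in\mathcal S}\big(|z^k-z'^k|_{\rm TV}+\delta^k_t(z,z',\gamma)\big).$$
*For the default norm, (3) implies (4) with $H=1+\lambda$.*

*Proof.* See Appendix A. ∎

**Problem 1.** Under Assumptions 1 and 2 alone, construct a PDSS strategy and bound its price of information.

**Problem 2.** Decide whether any PDSS strategy can have a better guarantee.

To state the answers, define
$$\nu=\sum_{k\in\mathcal S^c}\sqrt{\frac{|\mathcal X^k|-1}{2n_k}},\qquad \kappa=\min\{1,\max\{\lambda,|1-H|\}\},$$
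$$w_t=\min\{t,1/\kappa\},\qquad G_t=\sum_{s=0}^{t-1}H^s,\qquad \Delta_t=\nu\big(\sqrt{w_t}+\sqrt\kappa\,G_t\big),$$
$$B=\sum_{t=1}^T\beta^{t-1}\min\{1,L\Delta_t\}.$$
We assume $\nu>0$, since otherwise nothing is hidden. Our contributions are as follows.

1. Under Assumptions 1 and 2, an explicit PDSS strategy has price at most $4B$ (Theorem 1).
2. If $L\ge1$ and $\lambda\ge2(H-1)$, then for each even number of at least 258 hidden states there is a team in which every PDSS strategy has price at least $B/200$. If the team may be time-varying, this holds even when all states are shared with a delay of one stage (Theorem 2).
3. For a fixed discount factor, the rate in $n$ changes at $\beta H=1$. If $L\ge 1$ and $\lambda\ge2(H-1)$, each rate is attained by one time-homogeneous model that does not depend on $n$ (Theorem 3).

## III. Main Results for Problem 1

### A. Dynamic program

We use the mixed-state dynamic program of [1], stopped at a planning horizon $\tau\le T$. For finite $\tau$, let $V_{\tau+1}=0$ and $V_t(z)=\min_{\gamma\in\mathcal G}Q_t(z,\gamma)$, where
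$$Q_t(z,\gamma)=\beta^{t-1}\ell_t(z,\gamma)+\int V_{t+1}\big(v,f_t(z,\gamma)\big)\,\Lambda_t(z,\gamma)(dv).$$
By (2), (4) and backward induction, $V_t$ is Lipschitz with constant
$$L_t=\beta^{t-1}L+HL_{t+1}=L\sum_{s=t}^\tau\beta^{s-1}H^{s-t},\qquad L_{\tau+1}=0.\tag{5}$$
If $T=\infty$ and $\beta H<1$, we also allow $\tau=\infty$. Then $V_t$ is the uniform limit of its finite-horizon versions, and it satisfies the same recursion and Lipschitz bound.

The strategy $\mathbf g^\tau$ is defined for $t\le\tau$ by
$$p_t=(d^o_t,m_t),\qquad\gamma_t\in\arg\min_\gamma Q_t(p_t,\gamma),\qquad m_{t+1}=f_t(p_t,\gamma_t),$$
with a fixed rule for ties. After time $\tau$ it uses any fixed local law. Since $p_t$ is a function of $d^o_{1:t}$, this is a PDSS strategy.

### B. An auxiliary process

**Lemma 2.** *Let $d$ be the empirical distribution of $n$ independent, not necessarily identically distributed, points of $\mathcal X$. For every $a\in\mathcal P(\mathcal X)$,*
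$$\mathbb E\,\mathrm{KL}(d\|a)\le\mathrm{KL}(\mathbb Ed\,\|\,a)+\frac{|\mathcal X|-1}{n}.$$

*Proof.* See Appendix B. ∎

Fix any DSS strategy. For $k\in\mathcal S^c$, define
$$a_1^k=m_1^k,\qquad\bar a^k_t=(1-\kappa)a^k_t+\kappa d^k_t,\qquad a^k_{t+1}=\bar a^k_tP^k_t(d_t,\gamma_t).\tag{6}$$
This process depends on the hidden deep states and is used only in the analysis. Note that $a_{t+1}$ is $\mathcal F_t$-measurable. Put $z_t=(d^o_t,\bar a_t)$ and $\zeta_t=\|d^h_t-a_t\|$. Then
$$\|d_t-z_t\|=(1-\kappa)\zeta_t,\qquad\|\bar a_t-a_t\|=\kappa\zeta_t.\tag{7}$$

**Lemma 3.** *Under Assumptions 1 and 2, $\mathbb E\zeta_t\le\nu\sqrt{w_t}$, and*
$$W\big(\Lambda_t(d_t,\gamma_t),\Lambda_t(z_t,\gamma_t)\big)+\|a_{t+1}-f_t(z_t,\gamma_t)\|\le\kappa\zeta_t.\tag{8}$$

*Proof.* See Appendix B. ∎

Thus $z_t$ follows the mixed model with a mean error of order $\nu\sqrt\kappa$ per stage. For $d_t$ itself, that error can be of order $\nu$.

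### C. Upper bound on the price of information

Let $\tau^*$ be the number of stages $t\le T$ with $4L\Delta_t\le1$. These stages form an initial segment, because $\Delta_t$ is nondecreasing. If $\tau^*=\infty$, then $\Delta_t$ is bounded and so $H<1$. Hence $\tau^*$ is always an allowed planning horizon.

**Theorem 1.** *Let Assumptions 1 and 2 hold. For every allowed $\tau$,*
$$\mathrm{PoI}(\mathbf g^\tau)\le4L\sum_{t\le\tau}\beta^{t-1}\Delta_t+\sum_{\tau<t\le T}\beta^{t-1}.\tag{9}$$
*In particular, $\mathrm{PoI}(\mathbf g^{\tau^*})\le4B$.*

*Proof.* Let $J_\tau$ be the expected cost of the first $\tau$ stages, and set
$$\epsilon_t=\beta^{t-1}L+\kappa L_t+\kappa L_{t+1},\qquad R=\nu\sum_{t\le\tau}\epsilon_t\sqrt{w_t}.$$

*Step 1: an arbitrary DSS strategy $\mathbf g$.* Given $\mathcal F_t$, the law of $d^o_{t+1}$ is $\Lambda_t(d_t,\gamma_t)$. By (2), (5), (7) and (8),
$$\begin{aligned}
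&\mathbb E\big[\beta^{t-1}\ell_t(d_t,\gamma_t)+V_{t+1}(d^o_{t+1},a_{t+1})\mid\mathcal F_t\big]\\
&\qquad\ge Q_t(z_t,\gamma_t)-(\beta^{t-1}L+\kappa L_{t+1})\zeta_t\\
&\qquad\ge V_t(d^o_t,a_t)-\epsilon_t\zeta_t.
\end{aligned}$$
Take expectations, sum over $t$ and apply Lemma 3. This gives
$$J_\tau(\mathbf g)\ge\mathbb EV_1(d_1^o,m_1)-R.\tag{10}$$
For $\tau=\infty$, we also use $0\le V_{t+1}\le\beta^t/(1-\beta)\to0$.

*Step 2: the strategy $\mathbf g^\tau$.* The hidden agents may drive the observed ones, so $p_t$ need not follow the mixed model. We account for this with the nonnegative potential
$$\Phi_t=V_t(p_t)+L_t\|a_t-m_t\|.$$
Let $e_t=\|z_t-p_t\|$. By (7), $e_t\le\|a_t-m_t\|+\kappa\zeta_t$. The triangle inequality through $z_t$, together with (8) and (4), gives
$$W\big(\Lambda_t(d_t,\gamma_t),\Lambda_t(p_t,\gamma_t)\big)+\|a_{t+1}-m_{t+1}\|\le\kappa\zeta_t+He_t.$$
Since $Q_t(p_t,\gamma_t)=V_t(p_t)$, it follows that
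$$\begin{aligned}
&\mathbb E\big[\beta^{t-1}\ell_t(d_t,\gamma_t)+\Phi_{t+1}\mid\mathcal F_t\big]\\
&\qquad\le V_t(p_t)+\beta^{t-1}L(e_t+\zeta_t)+L_{t+1}(\kappa\zeta_t+He_t)\\
&\qquad=V_t(p_t)+L_te_t+(\beta^{t-1}L+\kappa L_{t+1})\zeta_t\\
&\qquad\le\Phi_t+\epsilon_t\zeta_t.
\end{aligned}$$
As $a_1=m_1$, summation yields
$$J_\tau(\mathbf g^\tau)\le\mathbb EV_1(d_1^o,m_1)+R.\tag{11}$$

*Step 3: the size of $R$.* By (5),
$$\sum_{t\le\tau}L_{t+1}\le\sum_{t\le\tau}L_t=L\sum_{t\le\tau}\beta^{t-1}G_t.$$
Since $\kappa\sqrt{w_t}\le\sqrt\kappa$, we obtain
$$R\le L\nu\sum_{t\le\tau}\beta^{t-1}\big(\sqrt{w_t}+2\sqrt\kappa\,G_t\big)\le2L\sum_{t\le\tau}\beta^{t-1}\Delta_t.$$
Subtract (10) from (11), and note that each stage $t>\tau$ adds at most $\beta^{t-1}$ to the gap. This proves (9). For $\tau=\tau^*$, the right side of (9) equals $\sum_{t\le T}\beta^{t-1}\min\{1,4L\Delta_t\}\le4B$. ∎

**Remark 2 (comparison with [1]).** Since $H\ge1-\kappa$, we have $G_t\ge(1-1/e)w_t$. Also, $G_t\le et$ for $t\le1/\kappa$. These two facts give
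$$\frac{\nu G_t}{3\sqrt{w_t}}\le\Delta_t\le\frac{3\nu G_t}{\sqrt{w_t}}.\tag{12}$$

Suppose that the observed matrices do not depend on $z^h$, as in [1, Assumption 4]. Then the proof compares only mixed states with equal observed parts, and all its Wasserstein terms vanish. Assumption 2 is therefore needed only for such pairs. With the maximum norm, one may take for $H$ and $L$ the constants $H^3$ and $H^4$ of [1, Lemma 2], chosen uniformly in time. Thus (9) with $\tau=T$ recovers (1), with stage $t$ divided by $\sqrt{w_t}$.

## IV. Main Results for Problem 2

From now on we use the default norm.

### A. A leader–follower team

Fix $L\ge1$ and integers $M\ge128$ and $n\ge1$. The observed sub-population is a single *leader*, who has one state and chooses an action $\sigma\in\{\pm1\}^M$.

The hidden sub-population consists of $n$ *followers*, each with a single action. A follower is either *settled*, in a state $s\in\{\pm1\}$, or *pending*, in a state $(j,s)\in\{1,\dots,M\}\times\{\pm1\}$. There are $2M+2$ states, so
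$$\nu\le\theta:=\sqrt{2M/n}.$$

The *value* of a settled follower is $s$, and that of a pending follower is $\sigma_js$. Let $y_t$ be the average value at time $t$. The cost is
$$\ell_t=\tfrac12\big(1-\operatorname{clip}(Ly_t)\big).$$

The dynamics depend on a schedule of numbers $q_t\in(0,1]$ and $r_t\ge0$. Between times $t-1$ and $t$, each follower independently does one of the following:

- with probability $1-q_t$, it settles at its current value;
- with probability $q_t/2$, it moves to a uniformly chosen pending state;
- with probability $q_t/2$, it settles at a random sign with mean $\operatorname{clip}(2r_ty_{t-1})$.

The initial states are drawn by the same rule, with $q_1=1$ and $y_0=0$. Put $H_t=1-q_t+q_tr_t$.

Call a strategy *delayed* if $\sigma_t$ depends only on the states and actions up to time $t-1$ and on independent randomization. In this team, every PDSS strategy is delayed.

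**Lemma 4.** *The team satisfies (2). The transition into time $t$ satisfies (3) and (4) with constants $q_tr_t$ and $H_t$. Under every delayed strategy, $y_t$ has a symmetric law, so $\mathbb E\ell_t=1/2$.*

*Proof.* See Appendix C. ∎

The *greedy* DSS strategy takes $\sigma_{t,j}$ to be the sign of $d^h_t(j,+)-d^h_t(j,-)$, with ties resolved as $+1$. We compare the resulting $y_t$ with the sequence
$$\mu_0=0,\qquad\mu_t=H_t\mu_{t-1}+\tfrac14\theta\sqrt{q_t}.\tag{13}$$

**Lemma 5.** *Suppose that $q_t\ge\theta^2$ for all $t$. Under the greedy strategy, $\mathbb E\ell_t\le1/2$ for every $t$. If $2r_s\mu_{s-1}\le1$ for all $s\le t$, then*
$$\mathbb E\ell_t\le\tfrac12-\tfrac14\min\{1,L\mu_t\}.$$

*Proof.* See Appendix D. ∎

Now let $\theta\le1$ and $\lambda\ge2(H-1)$. Set
$$q^*=\min\{1,\lambda+1-H\},\qquad\lambda^*=\min\{\lambda,H\}=H-1+q^*.$$
Choose the schedule recursively by
$$q_t=\max\{q^*,\theta^2,1/t\},\qquad r_t=\min\Big\{\frac{\lambda^*}{q_t},\frac1{2\mu_{t-1}}\Big\}.\tag{14}$$
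Then $q_tr_t\le\lambda$, $H_t\le1-q^*+\lambda^*=H$, and $2r_t\mu_{t-1}\le1$.

**Lemma 6.** *Under (14), $\mu_t\ge\frac1{43}\min\{1,\Delta_t\}$ for every $t\ge1$.*

*Proof.* See Appendix E. ∎

### B. Lower bound on the price of information

**Theorem 2.** *Let $n\ge1$, $M\ge128$, $L\ge1$ and $\lambda,H\ge0$, with $\lambda\ge2(H-1)$. Consider the teams that satisfy Assumptions 1 and 2 with these constants, and that consist of a one-state leader and $n$ hidden agents with $2M+2$ states.*

*(a) There is such a team, possibly time-varying and independent of $(T,\beta)$, in which every delayed strategy satisfies $\mathrm{PoI}\ge B/172$ for all $(T,\beta)$.*

*(b) For each $(T,\beta)$, there is such a team that is time-homogeneous and in which every PDSS strategy satisfies $\mathrm{PoI}\ge B/200$.*

*Consequently, over this class,*
$$\frac B{200}\le\sup_{\rm teams}\ \inf_{\mathbf g\ \rm PDSS}\mathrm{PoI}(\mathbf g)\le4B.$$

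*Proof.* First let $\theta\le1$, and use the schedule (14). By Lemma 4, the team belongs to the class, and every delayed strategy costs $1/2$ per stage in expectation. By Lemmas 5 and 6 and $L\ge1$, the greedy strategy saves at stage $t$ at least
$$\tfrac14\min\{1,L\mu_t\}\ge\tfrac1{172}\min\{1,L\Delta_t\}.$$
This proves (a).

For (b), choose a finite $t_1\ge2$ such that the stages $t\le t_1$ contribute at least $172/200$ of $B$. Enlarge the leader's action so that it also selects, from $(q_t,r_t)_{2\le t\le t_1}$, the pair used in the next transition. The new team is time-homogeneous and has the same constants.

Under PDSS, the leader's actions are independent of the followers' randomness. Conditioning on these actions, Lemma 4 again gives a cost of $1/2$ per stage. Under DSS, the leader can choose signs greedily, follow (14) up to time $t_1$, and then repeat the last pair. By Lemma 5, this saves the amount above at each $t\le t_1$ and loses nothing afterwards.

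Now let $\theta>1$, so that $n<2M$. Keep the cost, but draw every follower uniformly from the pending states at every stage, including the first. This team is time-homogeneous and satisfies (3) and (4) with zero constants. Under a delayed strategy the values are independent fair signs, so $\mathbb E\ell_t=1/2$. Under the greedy strategy $y_t\ge0$, and inequality (16) of Appendix D with $p=1/M$ gives
$$\mathbb E\operatorname{clip}(Ly_t)\ge\mathbb Ey_t\ge(1+3n/M)^{-1/2}\ge1/\sqrt7.$$
Both (a) and (b) follow. The upper bound is Theorem 1. ∎

For $H\le1$ and $\beta=L=1$, we have $\Delta_{\lceil T/2\rceil}\ge\Delta_T/2$, so $B$ has order $T\min\{1,\Delta_T\}$. With (12), this gives the following orders for the class of Theorem 2. Here $\nu^2$ has order $M/n$.

| Regime | Bound of the form (1) | Worst-case price |
|---|---|---|
| $H=1$, $\lambda\le1/T$ | $\nu T^2$ | $\min\{T,\ \nu T^{3/2}\}$ |
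| $H=1$, $1/T\le\lambda\le1$ | $\nu T^2$ | $\min\{T,\ \nu\sqrt\lambda\,T^2\}$ |
| $H<1$, $\lambda\le1-H$, $T\ge1/(1-H)$ | $\nu T/(1-H)$ | $\min\{T,\ \nu T/\sqrt{1-H}\}$ |

**Remark 3.** By Lemma 1, one may always take $H\le1+\lambda$. The condition $\lambda\ge2(H-1)$ therefore excludes only the range $H-1\le\lambda<2(H-1)$. Doubling $\lambda$ leaves this range and changes $B$ by a factor of at most $\sqrt2$.

**Remark 4.** Even when $\lambda=0$, the followers in our example respond to the leader's action. Theorem 1 covers teams whose agents do not affect one another's dynamics at all, but we do not claim that it is sharp for that smaller class.

## V. Infinite-Horizon Discounted Cost

Fix $T=\infty$ and $\beta<1$, and let $n=\min_{k\in\mathcal S^c}n_k$. Define
$$\varphi(n)=\begin{cases}n^{-1/2},&\beta H<1,\\ n^{-1/2}\log n,&\beta H=1,\\ n^{-\log(1/\beta)/(2\log H)},&\beta H>1.\end{cases}$$
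The first regime is that of [1, Theorem 8]. Exponents of the third type occur in the upper bound of [5] and in the lower bound for games of [8].

**Theorem 3.** *Fix $\beta$, $L$, $\lambda$ and $H$.*

*(a) Under Assumptions 1 and 2, with fixed state spaces, $\mathrm{PoI}(\mathbf g^{\tau^*})=O(\varphi(n))$.*

*(b) If $L\ge1$ and $\lambda\ge2(H-1)$, there are $c>0$ and a time-homogeneous leader–follower model, with transitions and cost independent of $n$, in which every delayed strategy satisfies $\mathrm{PoI}\ge c\,\varphi(n)$ for all large $n$.*

*Proof.* (a) By (12), $\Delta_t=O(G_t/\sqrt n)$. If $\beta H<1$, the series $\sum_t\beta^{t-1}G_t$ converges and the claim follows. Otherwise $H>1$ and $G_t=O(H^t)$. Splitting the sum at $t_n=\lceil\log n/(2\log H)\rceil$ gives
$$B=O\Big(n^{-1/2}\sum_{t\le t_n}(\beta H)^t+\beta^{t_n}\Big)=O(\varphi(n)).$$

(b) Take $M=128$. If $\beta H<1$, use $q_t=1$ and $r_t=0$. By Lemmas 4 and 5, for large $n$ the greedy strategy saves at least $\theta/16$ at the first stage and loses nothing later.

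If $\beta H\ge1$, then $H>1$ and $q^*>0$. Use $q_t=q^*$ and $r_t=\lambda^*/q^*$ for all $t\ge2$, and take $n$ large enough that $\theta^2\le q^*$. Then $H_t=H$ for $t\ge2$, and
$$\tfrac14\theta\sqrt{q^*}\,G_t\le\mu_t\le\tfrac14\theta G_t.$$
Hence there is a constant $C$, independent of $n$, such that $\mu_t\le1$ and $2r_t\mu_{t-1}\le1$ for all $t\le t_n-C$. By Lemmas 4 and 5, the price is at least a constant multiple of
$$n^{-1/2}\sum_{t\le t_n-C}(\beta H)^t,$$
which has order $\varphi(n)$. ∎

## VI. Conclusions

For Lipschitz deep teams with independent noises and bounded costs, the price of information is at most $4B$. This requires neither one-way coupling nor a relation between the discount factor and the gain. In the parameter range of Theorem 2, no PDSS strategy can improve this guarantee by more than an absolute factor. For time-varying teams in that range, even sharing all states one stage late cannot do so.

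Sharpness in all parameters is not settled here for small state spaces, for $H-1\le\lambda<2(H-1)$, or for completely decoupled dynamics. Our example also gives the leader exponentially many actions in $M$, so smaller action spaces may allow a better dependence on the number of states.

## References

[1] J. Arabneydi and A. G. Aghdam, "Deep teams: Decentralized decision making with finite and infinite number of agents," arXiv:1912.03973, 2019.

[2] J. Arabneydi and A. Mahajan, "Team optimal control of coupled subsystems with mean-field sharing," *Proc. IEEE CDC*, 2014.

[3] J. Arabneydi and A. G. Aghdam, "A certainty equivalence result in team-optimal control of mean-field coupled Markov chains," *Proc. IEEE CDC*, 2017; arXiv:2012.01020.

[4] E. Bayraktar, N. Bäuerle and A. D. Kara, "Finite approximations for mean-field type multi-agent control and their near optimality," *Appl. Math. Optim.*, vol. 92, 2025.

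[5] M. Motte and H. Pham, "Quantitative propagation of chaos for mean field Markov decision process with common noise," *Electron. J. Probab.*, vol. 28, 2023.

[6] K. Cui, C. Fabian, A. Tahir and H. Koeppl, "Major-minor mean field multi-agent reinforcement learning," *Proc. ICML*, 2024.

[7] E. Bayraktar and A. D. Kara, "Mean-field control with a common hidden state under decentralized observations," arXiv:2606.19639, 2026.

[8] B. Yardim, A. Goldman and N. He, "When is mean-field reinforcement learning tractable and relevant?" *Proc. AAMAS*, 2024.

[9] P.-E. Jabin and Z. Wang, "Quantitative estimates of propagation of chaos for stochastic systems with $W^{-1,\infty}$ kernels," *Invent. Math.*, vol. 214, 2018.

[10] J.-F. Mertens and S. Zamir, "The maximal variation of a bounded martingale," *Israel J. Math.*, vol. 27, 1977.

[11] A. Neyman, "The maximal variation of martingales of probabilities and repeated games with incomplete information," *J. Theoret. Probab.*, vol. 26, 2013.

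[12] S. Munoz, "The optimal rate of convergence in mean field control via recoupled shadow flows," arXiv:2607.11062, 2026.

[13] T. Colcombet, N. Fijalkow and P. Ohlmann, "Controlling a random population," arXiv:1911.01195, 2019.

[14] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed., Wiley, 2006.

[15] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

## Appendix A. Proof of Lemma 1

For $k\in\mathcal S$, pair the agents of the two configurations so that a fraction $|z^k-z'^k|_{\rm TV}$ of the pairs have different states. Couple the next states of each pair maximally, independently across pairs. A pair with equal states then separates with probability at most $\delta^k_t$. The total variation between the two new deep states is at most the fraction of pairs that differ. Taking expectations and summing over $k\in\mathcal S$ proves the first claim.

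For $k\in\mathcal S^c$, a stochastic matrix does not expand total variation, so
$$|z^kP_t^k(z,\gamma)-z'^kP_t^k(z',\gamma)|_{\rm TV}\le|z^k-z'^k|_{\rm TV}+\delta^k_t.$$
Adding these bounds to the first claim and applying (3) proves the second. ∎

## Appendix B. Proofs of Lemmas 2 and 3

*Lemma 2.* Let $\bar d=\mathbb Ed$. We may assume that $\mathrm{KL}(\bar d\|a)<\infty$. All sums below run over the support of $\bar d$, which contains that of $d$ almost surely. We have
$$\mathrm{KL}(d\|a)=\mathrm{KL}(d\|\bar d)+\sum_xd(x)\log\frac{\bar d(x)}{a(x)},$$
and the last sum has mean $\mathrm{KL}(\bar d\|a)$. Independence and the concavity of $p(1-p)$ give $\operatorname{Var}d(x)\le\bar d(x)(1-\bar d(x))/n$. The $\chi^2$ bound then yields
$$\mathbb E\,\mathrm{KL}(d\|\bar d)\le\sum_x\frac{\operatorname{Var}d(x)}{\bar d(x)}\le\frac{|\mathcal X|-1}n.\qquad∎$$

*Lemma 3.* Fix $k\in\mathcal S^c$, and put $c_k=(|\mathcal X^k|-1)/n_k$ and $P=P^k_t(d_t,\gamma_t)$. Then $\mathbb E[d^k_{t+1}\mid\mathcal F_t]=d^k_tP$. Lemma 2, data processing and convexity give, in turn,
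$$\begin{aligned}
\mathbb E\big[\mathrm{KL}(d^k_{t+1}\|a^k_{t+1})\mid\mathcal F_t\big]
&\le\mathrm{KL}(d^k_tP\,\|\,\bar a^k_tP)+c_k\\
&\le\mathrm{KL}(d^k_t\|\bar a^k_t)+c_k\\
&\le(1-\kappa)\,\mathrm{KL}(d^k_t\|a^k_t)+c_k.
\end{aligned}$$
Lemma 2 also gives $\mathbb E\,\mathrm{KL}(d^k_1\|a^k_1)\le c_k$. Therefore
$$\mathbb E\,\mathrm{KL}(d^k_t\|a^k_t)\le c_k\sum_{s=0}^{t-1}(1-\kappa)^s\le c_kw_t.$$
By the inequalities of Pinsker and Jensen, $\mathbb E\zeta_t\le\sum_{k\in\mathcal S^c}\sqrt{c_kw_t/2}=\nu\sqrt{w_t}$.

The points $d_t$ and $z_t$ have the same observed part. By Lemma 1, the first term of (8) is at most $\sum_{k\in\mathcal S}\delta^k_t(d_t,z_t,\gamma_t)$. By (6), the second is at most $\sum_{k\in\mathcal S^c}\delta^k_t(d_t,z_t,\gamma_t)$. By (3) and (7), their sum is at most $\lambda(1-\kappa)\zeta_t$. This is at most $\kappa\zeta_t$, because either $\kappa=1$ or $\kappa\ge\lambda$. ∎

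## Appendix C. Proof of Lemma 4

Fix $\sigma$. Values lie in $\{\pm1\}$, so the average values at $z$ and $z'$ satisfy $|y-y'|\le2\|z-z'\|$. This gives (2).

A row of the transition matrix depends on $z$ only through the third alternative. Its change in total variation is
$$\frac{q_t}4\big|\operatorname{clip}(2r_ty)-\operatorname{clip}(2r_ty')\big|\le q_tr_t\|z-z'\|,$$
which gives (3).

The mean-field map is the sum of two terms. One is $1-q_t$ times the image of $z^h$ under a fixed map of the state space. The other comes from the last two alternatives and is $q_tr_t$-Lipschitz by the preceding display. Since the leader has one state, (4) holds with constant $H_t$.

Under a delayed strategy, condition on the leader's randomization and on the history up to time $t-1$. Then $\sigma_t$ is fixed, so a follower that becomes pending receives a fair sign as its value. Hence each follower independently keeps its value with probability $1-q_t$, and otherwise receives a new sign with mean $\frac12\operatorname{clip}(2r_ty_{t-1})$. Both this Markov chain of values and its initial law are invariant under reversing all signs. So $y_t$ is symmetric. ∎

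## Appendix D. Proof of Lemma 5

*First claim.* Let $y'_t$ be the average value under the delayed strategy $\sigma\equiv(1,\dots,1)$. Under either strategy, the conditional law of the next average depends only on the current one. We couple the two processes so that $y_t\ge y'_t$ for all $t$.

Given $y_{t-1}\ge y'_{t-1}$, relabel the followers so that their values are ordered one by one. Give corresponding followers the same alternative, the same pending state, and monotonically coupled random signs. The settled followers then contribute at least as much to $y_t$ as to $y'_t$. So do the pending followers, by the greedy choice of $\sigma_t$. Since the cost is nonincreasing in $y_t$, Lemma 4 gives $\mathbb E\ell_t\le1/2$.

*Drift.* Put
$$F_t(y)=(1-q_t)y+\tfrac12q_t\operatorname{clip}(2r_ty).$$
This function is nondecreasing and $H_t$-Lipschitz, and $F_t(y)=H_ty$ when $|2r_ty|\le1$. Let $S_j=n\big(d^h_t(j,+)-d^h_t(j,-)\big)$, whose law does not depend on the past. With $\mathcal F_0$ trivial, the greedy strategy satisfies
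$$\mathbb E[y_t\mid\mathcal F_{t-1}]=F_t(y_{t-1})+\frac Mn\,\mathbb E|S_1|.\tag{15}$$

Let $S$ be a sum of $n$ i.i.d. symmetric variables in $\{0,\pm1\}$, each nonzero with probability $p$. Then $\mathbb ES^2=np$ and $\mathbb ES^4\le np(1+3np)$. Hölder's inequality gives
$$\mathbb E|S|\ge\frac{(\mathbb ES^2)^{3/2}}{(\mathbb ES^4)^{1/2}}\ge\frac{np}{\sqrt{1+3np}}.\tag{16}$$
For $S_1$ we have $p=q_t/(2M)$, so $np=q_t/\theta^2\ge1$. The last term of (15) is therefore at least $b_t:=\theta\sqrt{q_t}/4$.

*Fluctuation.* We use the Efron–Stein inequality in the following form [15, Theorem 3.1]. If $Y$ is a function of independent variables and $Y_i$ does not depend on the $i$th of them, then $\operatorname{Var}Y\le\sum_i\mathbb E(Y-Y_i)^2$.

Condition on $\mathcal F_{t-1}$ and take $Y=y_t$. Let $Y_i$ be the greedy average obtained when follower $i$ is instead settled at its previous value, or at $+1$ if $t=1$. The greedy average is a maximum over $\sigma$ of averages of signs, so $|Y-Y_i|\le2/n$. Moreover, $Y\ne Y_i$ with probability at most $q_t$. The conditional variance is thus at most $4q_t/n$.

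Let $\xi_t=y_t-\mathbb E[y_t\mid\mathcal F_{t-1}]$. Since $M\ge128$,
$$\mathbb E(-\xi_t)^+=\tfrac12\mathbb E|\xi_t|\le\sqrt{q_t/n}=\frac{\theta\sqrt{q_t}}{\sqrt{2M}}\le\frac{b_t}4.$$

*Tracking.* For $s\le t$, the hypothesis gives $\mu_s=F_s(\mu_{s-1})+b_s$. Hence
$$\mu_s-y_s\le F_s(\mu_{s-1})-F_s(y_{s-1})-\xi_s,$$
and so
$$\mathbb E(\mu_s-y_s)^+\le H_s\,\mathbb E(\mu_{s-1}-y_{s-1})^++b_s/4.$$
Comparison with (13) yields $\mathbb E(\mu_t-y_t)^+\le\mu_t/4$.

Finally, for $\mu>0$ and all real $y$,
$$\operatorname{clip}(Ly)\ge\min\{1,L\mu\}\Big(1-\frac{2(\mu-y)^+}\mu\Big).$$
For $y\ge\mu$ this follows from monotonicity, and for $0\le y\le\mu$ from concavity. For $y<0$ it follows from $\min\{1,L|y|\}\le\min\{1,L\mu\}\max\{1,|y|/\mu\}$. Taking expectations with $\mu=\mu_t$ gives $\mathbb E\operatorname{clip}(Ly_t)\ge\frac12\min\{1,L\mu_t\}$, which is the second claim. ∎

## Appendix E. Proof of Lemma 6

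The condition $\lambda\ge2(H-1)$ gives $\kappa/2\le q^*\le2\kappa$. If $q^*<1$, it also gives $\lambda\le2q^*$ and $H\le1+q^*$. Hence $G_t\le et$ whenever $t\le1/q^*$; for $q^*=1$ this concerns only $t=1$.

*First bound.* We show that
$$\mu_t\ge\frac\theta{8\sqrt{q_t}}=\frac18\min\Big\{\theta\sqrt t,\ \frac\theta{\sqrt{q^*}},\ 1\Big\}.\tag{17}$$
This holds at $t=1$, since $\mu_1=\theta/4$. For $t\ge2$, put $v=1/q_t$ and note that $1/q_{t-1}\ge v-1$ and $H_t\ge1-1/v$. By induction,
$$\mu_t\ge\frac{\theta\sqrt v}8\Big(1-\frac1v\Big)^{3/2}+\frac\theta{4\sqrt v}\ge\frac{\theta\sqrt v}8,$$
because $(1-1/v)^{3/2}\ge1-2/v$.

*Second bound.* With $A=\theta\sqrt{q^*}/(8e)$, we show that
$$\mu_t\ge\min\{1/8,AG_t\}.\tag{18}$$
For $t\le1/q^*$, we have $AG_t\le\theta\sqrt t/8$, so (18) follows from (17). If $t>1/q^*$ and $q^*\le\theta^2$, then (17) gives $\mu_t\ge1/8$. In the remaining case $q_t=q^*$, and we argue by induction on $t$.

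- Suppose that $r_t<\lambda^*/q^*$. Then $r_t=1/(2\mu_{t-1})$, so $\mu_t\ge(1-q^*)\mu_{t-1}+q^*/2$. If $q^*=1$, this is $1/2$. If $q^*<1$, then $\lambda^*\le2q^*$ forces $\mu_{t-1}>1/4$, and hence $\mu_t\ge1/4$.
- Suppose that $r_t=\lambda^*/q^*$. Then $H_t=H$, so $\mu_t\ge H\min\{1/8,AG_{t-1}\}+A$. If $AG_{t-1}\le1/8$, the right side equals $AG_t$. Otherwise it equals $H/8+A$, which is at least $1/8$. This is clear for $H\ge1$. For $H<1$, it follows from $A\ge(1-H)AG_{t-1}\ge(1-H)/8$.

Since $\kappa/2\le q^*\le2\kappa$, the bounds (17) and (18) imply
$$\min\{1,\theta\sqrt{w_t}\}\le12\mu_t,\qquad\min\{1,\theta\sqrt\kappa\,G_t\}\le31\mu_t.$$
Adding them and using $\nu\le\theta$ gives $\min\{1,\Delta_t\}\le43\mu_t$. ∎
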